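\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Ent}{\mathbf{Ent}}
\DeclareMathOperator{\Esp}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dD}{\mathbb{D}}
\newcommand{\dH}{\mathbb{H}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tV}{\widetilde{V}}

\title[An optimal form of the bridge logarithmic Sobolev inequality]%
{An optimal form of the bridge logarithmic Sobolev inequality on the
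  Heisenberg group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Bonnefont, Chafaï and Herry proved a logarithmic Sobolev inequality for the
  heat kernel on the Heisenberg group which has the Gaussian constant $2$ and
  an energy built from a Brownian bridge. We keep the constant and replace
  this energy by a strictly smaller one, which cannot be decreased any
  further. It is the least energy that can be obtained by writing the heat
  kernel measure as the image of a Gaussian measure while retaining the sharp
  Gaussian inequality in the horizontal variables. Its vertical weight is
  bounded by an elementary function with optimal growth coefficients. The
  optimal inequality extends to Carnot groups of step two with a one
  dimensional second layer. On an arbitrary Carnot group of step two, we
  subtract an explicit positive term from the bridge energy and bound the
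  largest term that can be subtracted.
\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{The Heisenberg group and the main results}
\label{se:intro}

In \cite{BCH}, Michel Bonnefont, Djalil Chafaï and Ronan Herry obtained a
logarithmic Sobolev inequality for the heat kernel on the Heisenberg group in
which the energy is an average along a Brownian bridge. Unlike the
inequalities of Hong-Quan Li and of Baudoin and Garofalo, it reduces exactly
to the sharp Gaussian inequality on functions of the horizontal variables.
This note asks how small the energy of such an inequality can be. We show that
its horizontal part is forced, that the vertical part in \cite{BCH} is too
large at every point, and we find a vertical part which cannot be improved
(Theorems~\ref{th:main} and~\ref{th:opt}). We work first on the three
dimensional group. Groups of step two are treated at the end
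(Theorems~\ref{th:corank} and~\ref{th:carnot}).

\subsection*{The model}

Let $J$ be the rotation $(x_1,x_2)\mapsto(-x_2,x_1)$. The Heisenberg group
$\dH$ is $\dR^2\times\dR$ with the product
\[
(x,z)\cdot(x',z')=\bigl(x+x',z+z'+\tfrac12\langle Jx,x'\rangle\bigr).
\]
Its left-invariant horizontal gradient is
$\nabla_{\dH}=(X,Y)=\nabla_x+\frac12Jx\,\partial_z$.

\subsubsection*{The heat kernel measure}
Fix $\beta\geq0$. Let $B$ be a standard planar Brownian motion, let $W$ be an
independent standard Gaussian variable, and set
\[
Z:=\beta W+\frac12\int_0^1\langle JB_t,\mathrm{d}B_t\rangle,\qquad H:=(B_1,Z).
\]
The law $\gamma$ of $H$ is the heat kernel measure at time $1$ of
$\frac12(X^2+Y^2+\beta^2\partial_z^2)$. By Lévy's formula \cite{Levy}, the
distribution function of $Z$ given $B_1=x$ is
\begin{equation}\label{eq:F}
  F(x,z)=\frac12+\frac1{2\pi}\int_0^\infty\frac{\sin(\lambda z)}{\sinh(\lambda/2)}
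  \exp\Bigl(-\frac{\beta^2\lambda^2}{2}
  -\frac{|x|^2}{2}\Bigl(\frac\lambda2\coth\frac\lambda2-1\Bigr)\Bigr)\dd\lambda .
\end{equation}
It is smooth, and the conditional density $p:=\partial_zF$ is positive and
even in $z$. With $\varphi$ and $\Phi$ the standard Gaussian density and
distribution function, we define on $\dH$
\begin{equation}\label{eq:uas}
  u:=\Phi^{-1}(F),\qquad a:=-\frac{\nabla_xF}{p},\qquad
  \sigma:=\frac{\varphi(u)}{p}=\frac1{\partial_zu}.
\end{equation}

\subsubsection*{Energies}
Let $\cA$ be the algebra of smooth $f:\dH\to\dR$ such that $f$ and its
Euclidean gradient $\nabla f$ belong to $L^q(\gamma)$ for all $q<\infty$. An
\emph{energy} is a functional
\[
\cE(f)=\int\langle G\nabla f,\nabla f\rangle\dd\gamma,\qquad f\in\cA,
\]
where $G$ is a field of nonnegative symmetric $3\times3$ matrices with entries
in $L^2(\gamma)$. We call it \emph{admissible} if
\[
\Ent_\gamma(f^2):=\int f^2\log\frac{f^2}{\int f^2\dd\gamma}\dd\gamma
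\leq2\,\cE(f)\qquad\text{for all }f\in\cA.
\]
By cut-off and dominated convergence, it is enough to check this on
$C_c^\infty(\dH)$. An admissible energy is \emph{horizontally optimal} if
$\cE(f)=\int|\nabla_xf|^2\dd\gamma$ whenever $f$ does not depend on $z$. For a
weight $w\in L^2(\gamma)$ we write
\[
\cE_w(f):=\int\Bigl(|\nabla_xf+a\,\partial_zf|^2+w\,(\partial_zf)^2\Bigr)\dd\gamma.
\]

\subsubsection*{The bridge inequality}
Put $\theta_t:=J(B_t-\frac12B_1)$. The main theorem of \cite{BCH}, once a sign
is corrected (see Section~\ref{se:comp}), states that
\begin{equation}\label{eq:bch}
  \cE_{\br}(f):=\Esp\Bigl(\int_0^1|\nabla_xf(H)+\theta_t\,\partial_zf(H)|^2\dd t
  +\beta^2(\partial_zf(H))^2\Bigr)
\end{equation}
is admissible. It is then clearly horizontally optimal.

\subsection*{Main results}

\begin{theorem}[Logarithmic Sobolev inequality]\label{th:main}
  For all $\beta\geq0$ and $f\in\cA$,
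  \begin{equation}\label{eq:main}
    \Ent_\gamma(f^2)\leq2\,\cE_{\sigma^2}(f)
    =2\int\Bigl(|\nabla_xf+a\,\partial_zf|^2+\sigma^2(\partial_zf)^2\Bigr)\dd\gamma,
  \end{equation}
  with equality if and only if $f=C\e^{\langle k,x\rangle+\ell u}$ for some
  $k\in\dR^2$ and $C,\ell\in\dR$. The bridge energy is of the form
  $\cE_{\br}=\cE_{w_{\br}}$, and almost everywhere
  \begin{equation}\label{eq:gain}
    \sigma^2\leq w_{\br}-\Bigl(\frac14-\frac1{\pi^2}\Bigr).
  \end{equation}
  Moreover, on all of $\dH$,
  \begin{equation}\label{eq:size}
    \frac{\bar w}{10}\leq\sigma^2\leq\bar w,\qquad\text{where}\quad
    \bar w:=\beta^2+\frac{1+|x|^2}{12}+\frac1{4\pi^2}+\frac{|z|}{\pi}.
  \end{equation}
\end{theorem}

The next theorem says in which sense \eqref{eq:main} is optimal. We denote by
$D$ the gradient and by $\dD^{1,2}$ the Sobolev space associated with a finite
or infinite sequence of independent standard Gaussian variables.

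\begin{theorem}[Optimality]\label{th:opt}
  Let $\beta\geq0$.
  \begin{enumerate}
  \item Every horizontally optimal energy is equal to $\cE_w$ for some
    $w\geq0$, and
    \begin{equation}\label{eq:average}
      \int\Bigl(\frac{w}{\sigma^2}-1\Bigr)\e^{\langle k,x\rangle+\ell u}\dd\gamma\geq0
      \qquad\text{for all }k\in\dR^2,\ \ell\in\dR.
    \end{equation}
  \item If $\cE$ is admissible and $\cE\leq\cE_{\sigma^2}$, then
    $\cE=\cE_{\sigma^2}$.
  \item Let $\Theta=(\Theta_1,\Theta_2,\Theta_3)$ have law $\gamma$ and
    components in $\dD^{1,2}$, with $\Esp|D\Theta_1|^2=\Esp|D\Theta_2|^2=1$.
    Then $\Esp|D(f\circ\Theta)|^2\geq\cE_{\sigma^2}(f)$ for all
    $f\in C_c^\infty(\dH)$.
  \end{enumerate}
\end{theorem}

Any such $\Theta$ carries Gross's inequality over to $\gamma$, with right hand
side $2\Esp|D(f\circ\Theta)|^2$, and the normalization in (3) is necessary for
horizontal optimality. The bridge energy corresponds to $\Theta=H$. The energy
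$\cE_{\sigma^2}$ also arises in this way, so it is the least element of this
class.

\begin{corollary}[Explicit weights]\label{co:}
  Let $\beta\geq0$.
  \begin{enumerate}
  \item The inequality
    \[
    \Ent_\gamma(f^2)\leq2\,\cE_{\br}(f)-2\kappa\int(\partial_zf)^2\dd\gamma,
    \qquad f\in\cA,
    \]
    holds for $\kappa=\frac14-\frac1{\pi^2}=0.148\ldots$ and fails for
    $\kappa>\frac16$.
  \item Let $\kappa_1,\kappa_2\geq0$. The energy $\cE_w$ with
    $w=\kappa_0+\kappa_1|x|^2+\kappa_2|z|$ is admissible for some
    $\kappa_0\geq0$ if and only if $\kappa_1\geq\frac1{12}$ and
    $\kappa_2\geq\frac1\pi$. One can then take $\kappa_0=\beta^2+\frac19$.
  \end{enumerate}
\end{corollary}

\subsection*{Structure of the paper}

Section~\ref{se:comp} places these results among earlier ones.
Theorem~\ref{th:main} is proved in Section~\ref{se:main}, by writing the Lévy
area as a mixture of Gaussian variables and applying Gaussian isoperimetry to
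the mixing variable. Section~\ref{se:opt} proves Theorem~\ref{th:opt} and
Section~\ref{se:co} proves Corollary~\ref{co:}. Section~\ref{se:carnot} deals
with groups of step two.

\section{Discussion and comparison with earlier inequalities}
\label{se:comp}

\subsubsection*{Novelty and borrowed ideas}
The map $(x,z)\mapsto(x,u)$ is the rearrangement of Rosenblatt and Knothe
\cite{Ros,Kno}, and \eqref{eq:main} is Gross's inequality \cite{Gross75} read
in these coordinates. What is new, as far as we know, is that this inequality
lies below the bridge inequality by the uniform margin \eqref{eq:gain}, that
its weight obeys \eqref{eq:size}, and that it is optimal in the sense of
Theorem~\ref{th:opt}.

Several ingredients are classical. The series for the area comes from
\cite{Levy,KPW}. Comparing a Gaussian functional with its monotone
rearrangement through isoperimetry is the principle of Ehrhard symmetrization
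\cite{Ehr}. The monotonicity argument in Lemma~\ref{le:upper} is Efron's
\cite{Efr}. Theorem~\ref{th:opt}(1) is an elementary relative of the splitting
theorem of Ohta and Takatsu \cite{OT}, but it assumes no curvature bound.
Inequalities transferred from Wiener space, as in Theorem~\ref{th:opt}(3), are
studied in \cite{Gross92,Ust,GJ}.

\subsubsection*{Comparison with the statements of Bonnefont, Chafaï and Herry}
In the arXiv version of \cite{BCH}, Theorem~1.1 is printed with $-\theta_t$ in
place of $\theta_t$. The proof given there yields \eqref{eq:bch}, because the
variables $(X_{n,i},Y_{n,i})$ of that proof converge to $2B_t-B_1$ and not to
$B_1-2B_t$. The sign matters. We shall see that $a(H)$ is the conditional mean
of $\int_0^1\theta_t\dd t$ given $H$, and $a\not\equiv0$ by \eqref{eq:F}. The
opposite sign replaces $a$ by $-a$, which Theorem~\ref{th:opt}(1) forbids.

For the same reason \cite[Corollary~1.2]{BCH}, in which $a$ is replaced by
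$0$, cannot hold with the constant $2$. It holds with any larger constant, by
\cite[(2.5)]{BCH}. We use no result of \cite{BCH} in our proofs.

\subsubsection*{Comparison with the inequalities of Li and of Baudoin and Garofalo}
For $\beta=0$, Li \cite{Li} proved that
$\Ent_\gamma(f^2)\leq C\int|\nabla_{\dH}f|^2\dd\gamma$ for some constant $C$;
see also \cite{BBBC}. This inequality, or the gradient bound behind it, has
been extended to H-type groups \cite{Eld}, to non-isotropic Heisenberg groups
with a dimension free constant \cite{GL}, and to some other groups of step two
\cite{MZ}. The method of Baudoin and Garofalo \cite{BG} gives, for $\beta=0$
and $\nu>0$,
\[
\Ent_\gamma(f^2)\leq2\nu(\e^{1/\nu}-1)
\int\bigl(|\nabla_{\dH}f|^2+\nu(\partial_zf)^2\bigr)\dd\gamma,
\]
see \cite[(2.4)]{BCH}. Now $a$ is parallel to $x$, while $\frac12Jx$ is
orthogonal to $x$. Hence, by Theorem~\ref{th:opt}(1), no inequality with
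integrand $|\nabla_{\dH}f|^2+w(\partial_zf)^2$, $0\leq w\in L^2(\gamma)$, has
the constant $2$. In the other direction, \eqref{eq:main} does not contain
Li's inequality, since it has a vertical term. By \eqref{eq:average}, every
horizontally optimal inequality has one.

\subsubsection*{Isoperimetry}
With the metric $|\mathrm{d}x|^2+\mathrm{d}u^2$, whose Dirichlet form is
$\cE_{\sigma^2}$, the space $(\dH,\gamma)$ is isometric to the three
dimensional Gauss space. The sharp Gaussian isoperimetric, transport and
hypercontractive inequalities therefore hold for it. For instance the sets
$\{\langle k,x\rangle+\ell u\leq t\}$ have least boundary measure among sets
of the same mass.

\subsubsection*{Extensions and open questions}
We do not know whether the best constant in Corollary~\ref{co:}(1) is
$\frac16$. When the second layer has dimension at least two,
Theorem~\ref{th:carnot} improves the bridge inequality, but we do not claim
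that the result is minimal. Finding an explicit minimal energy below the
bridge energy in that case is left open.

\section{Proof of Theorem~\ref{th:main}}
\label{se:main}

Let $\cI:=\varphi\circ\Phi^{-1}$, a concave function on $[0,1]$. We use the
inequalities of Gross \cite{Gross75} and Bobkov \cite{Bob}: for
$g\in\dD^{1,2}$, with $0\leq g\leq1$ in the second one,
\begin{equation}\label{eq:GB}
  \Ent(g^2)\leq2\Esp|Dg|^2,\qquad
  \cI(\Esp g)\leq\Esp\sqrt{\cI(g)^2+|Dg|^2}.
\end{equation}
They pass from finite to infinite dimension by approximation. In finite
dimension, the smooth functions giving equality in the first one are the
multiples of exponentials of linear forms (Carlen \cite{Car}).

\subsection*{Gaussian coordinates}
The map $(x,z)\mapsto(x,u(x,z))$ is a diffeomorphism of $\dR^3$ which sends
$\gamma$ to the standard Gaussian measure. Let $T(x,u)=(x,\zeta(x,u))$ be its
inverse. Differentiating $F(x,\zeta)=\Phi(u)$ gives $\nabla_x\zeta=a\circ T$
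and $\partial_u\zeta=\sigma\circ T$. Thus
\[
|\nabla(f\circ T)|^2=\bigl(|\nabla_xf+a\,\partial_zf|^2+\sigma^2(\partial_zf)^2\bigr)\circ T .
\]
The theorems of Gross and Carlen give \eqref{eq:main} and its equality cases.
We show below that $a$ has moments of all orders and that \eqref{eq:size}
holds. It follows that $\cE_{\sigma^2}$ is an energy, and, since
$\nabla u=(-a,1)/\sigma$, that the functions $\e^{\langle k,x\rangle+\ell u}$
belong to $\cA$.

\begin{lemma}[Characterization of $a$]\label{le:drift}
  If $b\in L^1(\gamma;\dR^2)$ satisfies
  \begin{equation}\label{eq:ibp}
    \int(\nabla_x\psi+b\,\partial_z\psi)\dd\gamma=\int x\,\psi\dd\gamma
  \end{equation}
  for all $\psi\in C_c^\infty(\dH)$, then $b=a$ almost everywhere.
\end{lemma}

\begin{proof}
  The density of $\gamma$ is $\varphi(x_1)\varphi(x_2)p(x,z)$, so
  \eqref{eq:ibp} means that $\partial_z(bp)=-\nabla_xp$ in the sense of
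  distributions. Hence $bp+\nabla_xF$ does not depend on $z$. Integrate it
  against $\chi(x)\eta(z+R)$, where $\chi,\eta$ are test functions, and let
  $R\to+\infty$. The term $bp$ contributes $o(1)$ by integrability. So does
  $\nabla_xF$, after an integration by parts in $x$, because $F\to0$ as
  $z\to-\infty$. Therefore $bp+\nabla_xF=0$.
\end{proof}

\subsection*{Fourier expansion}
For $j\geq1$ put $c_j:=1/(2\pi j)$, so that $\sum c_j^2=\frac1{24}$, and write
$c:=c_1$. We have
\[
B_t=tB_1+\sqrt2\sum_{j\geq1}c_j\bigl(V_j\sin2\pi jt+U_j(1-\cos2\pi jt)\bigr),
\]
where $B_1$, the $V_j$ and the $U_j$ are independent standard Gaussian
vectors. Set $\tV_j:=V_j-\sqrt2B_1$. Integrating term by term, and using
$t-\frac12=-2\sum c_j\sin2\pi jt$, we get the $L^2$ convergent series
\begin{align}
  Z&=\beta W+\sum_jc_j\langle J\tV_j,U_j\rangle,\label{eq:Z}\\
  \theta_t&=\alpha+\sqrt2\sum_jc_jJ\bigl(\tV_j\sin2\pi jt-U_j\cos2\pi jt\bigr),
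  \qquad\alpha:=\sqrt2\,J\sum_jc_jU_j.\label{eq:theta}
\end{align}
With a view to Section~\ref{se:carnot}, we keep $J$ inside the norms and
define
\[
S^2:=\beta^2+\sum_jc_j^2|J\tV_j|^2,\qquad
K(U):=\sum_jc_j^2|JU_j|^2,\qquad K'(U):=2\Bigl|J\sum_jc_jU_j\Bigr|^2=|\alpha|^2,
\]
and $\Gamma:=S^2+K(U)$. By \eqref{eq:theta} and Parseval's identity,
\begin{equation}\label{eq:brfourier}
  \cE_{\br}(f)=\Esp\bigl(|\nabla_xf(H)+\alpha\,\partial_zf(H)|^2
  +\Gamma\,(\partial_zf(H))^2\bigr).
\end{equation}
By \eqref{eq:Z}, $Z$ is an affine function of $B_1$ with gradient $\alpha$.
Gaussian integration by parts in $B_1$ shows that $\Esp(\alpha\mid H)$
satisfies \eqref{eq:ibp}, so $\Esp(\alpha\mid H)=a(H)$. In particular $a$ has
moments of all orders, and \eqref{eq:ibp} holds with $b=a$ for all
$\psi\in\cA$. Conditioning on $H$ in \eqref{eq:brfourier} gives
$\cE_{\br}=\cE_{w_{\br}}$ with
\begin{equation}\label{eq:wbr}
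  w_{\br}(H)=\Esp\bigl(\Gamma+|\alpha-a(H)|^2\bigm|H\bigr).
\end{equation}

As quadratic forms on square summable sequences, $K$ and $K'$ have traces
$\frac1{12}$ and $\frac16$.

\begin{lemma}[Spectrum]\label{le:spec}
  The eigenvalues of $K+K'$ are the numbers $s_i^2/(\pi^2(2n-1)^2)$, $n\geq1$,
  where the $s_i$ are the singular values of $J$, counted with multiplicity.
  On $\dH$ the largest one is $1/\pi^2$.
\end{lemma}

\begin{proof}
  For a sequence $y=(y_j)$ let $b_y(t):=\sqrt2\sum c_jy_j(1-\cos2\pi jt)$.
  Then $\int_0^1|\dot b_y|^2=|y|^2$ and $\int_0^1|Jb_y|^2=(K+K')(y)$. The
  paths $b_y$ are exactly the elements of $H_0^1(0,1)$ which are invariant
  under $t\mapsto1-t$. Both integrals are diagonalized by the products of
  $\sin((2n-1)\pi t)$ with eigenvectors of $J^\top J$.
\end{proof}

\subsection*{Comparison of the weights}
Given $(B_1,V)$, the variable $N:=Z/S$ is standard Gaussian, and its
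covariance with $U$ is the sequence $e:=(c_jJ\tV_j/S)_j$, which has norm at
most $1$. Given $(B_1,V,Z)$, the sequence $U$ is therefore Gaussian with mean
$Ne$ and covariance $\mathrm{Id}-e\otimes e$. This gives
\begin{align}
  \Esp(\Gamma\mid B_1,V,Z)&=S^2+N^2K(e)+\tr K-K(e),\label{eq:cond1}\\
  \Esp(|\alpha-a(H)|^2\mid B_1,V,Z)&\geq\tr K'-K'(e).\label{eq:cond2}
\end{align}
Let $\Esp_x$ denote expectation with $B_1$ fixed equal to $x$. Then
\[
v(x):=\Esp_xZ^2=\Esp_xS^2=\beta^2+\frac{1+|x|^2}{12},
\]
and $\Esp_xS^{-1}<\infty$ because $S\geq c|\tV_1|$ and $\tV_1$ is two
dimensional. Moreover
\[
F(x,z)=\Esp_x\Phi(z/S),\qquad p(x,z)=\Esp_x\bigl(S^{-1}\varphi(z/S)\bigr).
\]
For a function $h$ of $(V,N)$ we use the following version of the conditional
expectation given $H=(x,z)$:
\[
\Esp_{x,z}h:=\frac1{p(x,z)}\Esp_x\bigl(h(V,z/S)\,S^{-1}\varphi(z/S)\bigr).
\]

\begin{lemma}[Isoperimetric control]\label{le:iso}
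  For all $(x,z)\in\dH$,
  \[
  (\Esp_{x,z}S)^2\leq\sigma^2(x,z)\leq\Esp_{x,z}\bigl(S^2+N^2K(e)\bigr).
  \]
\end{lemma}

\begin{proof}
  Consider $g:=\Phi(z/S)$ as a function of $V$. We have
  $\sigma p=\cI(\Esp_xg)$ and $\cI(g)=\varphi(z/S)$. By concavity of $\cI$,
  $\sigma p\geq\Esp_x\varphi(z/S)=p\,\Esp_{x,z}S$, which is the lower bound.

  Next, $|D_VS|^2=S^{-2}\sum c_j^4|J^2\tV_j|^2=K(e)\leq c^2$. The function
  $s\mapsto\Phi(z/s)$ has a bounded derivative on $(0,\infty)$, so
  $g\in\dD^{1,2}$ and $|D_Vg|^2=\varphi(z/S)^2z^2S^{-4}K(e)$. Bobkov's
  inequality yields
  \[
  \sigma p\leq\Esp_x\Bigl(\varphi(z/S)\sqrt{1+z^2S^{-4}K(e)}\Bigr)
  =p\,\Esp_{x,z}\sqrt{S^2+N^2K(e)}.
  \]
  The upper bound follows from the Cauchy--Schwarz inequality.
\end{proof}

Insert \eqref{eq:cond1} and \eqref{eq:cond2} in \eqref{eq:wbr}. By
Lemmas~\ref{le:spec} and~\ref{le:iso},
\[
w_{\br}(H)\geq\Esp\bigl(S^2+N^2K(e)+\tr(K+K')-(K+K')(e)\bigm|H\bigr)
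\geq\sigma^2(H)+\frac14-\frac1{\pi^2}.
\]
This is \eqref{eq:gain}.

\subsection*{Size of the weight}
It remains to prove \eqref{eq:size}, in which $\bar w=v+c^2+2c|z|$. Fix $x$
and set $\eta_j^\pm:=\frac14c_j|J\tV_j\pm U_j|^2$. Under $\Esp_x$ these
variables and $W$ are independent, and
\begin{equation}\label{eq:eta}
  Z=\beta W+\sum_j(\eta_j^+-\eta_j^-),\qquad
  \Gamma=\beta^2+2\sum_jc_j(\eta_j^++\eta_j^-).
\end{equation}
The variable $2\eta_j^\pm/c_j$ is a noncentral $\chi^2$ with two degrees of
freedom, so $\eta_j^\pm/c_j$ has density
\begin{equation}\label{eq:chi}
  \e^{-t-|x|^2/2}I_0\bigl(|x|\sqrt{2t}\bigr)\mathbf{1}_{t>0}.
\end{equation}
Recall that $I_0(\sqrt s)=\prod_n(1+s/r_n^2)$, where the $r_n$ are the
positive zeros of the Bessel function of order $0$. This is an increasing and
log-concave function of $s\geq0$. Hence the density \eqref{eq:chi} is
log-concave. Log-concavity is preserved by convolution and by weak limits, so
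$p(x,\cdot)$ is log-concave too.

\begin{lemma}[Upper bound]\label{le:upper}
  We have $\sigma^2\leq\bar w$.
\end{lemma}

\begin{proof}
  By \eqref{eq:cond1}, the function
  \[
  q(z):=\tr K+\Esp_{x,z}\bigl(S^2+(N^2-1)K(e)\bigr)
  \]
  is a version of $\Esp_x(\Gamma\mid Z=z)$. It is even, and it is continuous
  because $\Esp_x(S+S^{-1})<\infty$.

  Let $P$ be one of the variables $\beta W$, $\eta_j^+$, $-\eta_j^-$. Then
  $Z-P$ is independent of $P$ and has a positive log-concave density
  $\varrho$. For $z'>z$ the ratio $\varrho(z'-y)/\varrho(z-y)$ is
  nondecreasing in $y$. Therefore $\Esp_x(P\mid Z=z)$ is nondecreasing in $z$.
  By \eqref{eq:eta},
  \[
  \Gamma-2cZ=\beta^2-2c\,\beta W
  -2\sum_j\bigl((c-c_j)\eta_j^++(c+c_j)(-\eta_j^-)\bigr),
  \]
  where the series converges in $L^1$ and $c\geq c_j$. So $q(z)-2cz$ is an
  almost everywhere limit of nonincreasing functions. Being continuous, it is
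  nonincreasing. As $q$ is even, $q(z)\leq q(0)+2c|z|$. Finally, by Jensen's
  inequality,
  \[
  q(0)-\tr K\leq\Esp_{x,0}S^2=\frac{\Esp_xS}{\Esp_xS^{-1}}\leq(\Esp_xS)^2\leq v.
  \]
  Lemma~\ref{le:iso} and $K(e)\leq c^2$ now give
  $\sigma^2\leq q(z)-\tr K+c^2\leq v+c^2+2c|z|$.
\end{proof}

\begin{lemma}[Lower bounds]\label{le:lower}
  We have $\sigma^2\geq v/\pi$, $\sigma\geq c|u|$ and
  $\sqrt{\bar w}\leq\sqrt{v+c^2}+\sigma$.
\end{lemma}

\begin{proof}
  By symmetry we may assume $z\geq0$. Since $\e^{-z^2/(2S^2)}$ is a
  nondecreasing function of $S$, Lemma~\ref{le:iso} gives
  \[
  \sigma\geq\Esp_{x,z}S\geq\Esp_{x,0}S=\frac1{\sqrt{2\pi}\,p(x,0)}.
  \]
  The tail $1-F$ is log-concave in $z$, so
  $1-F(x,z)\leq\frac12\e^{-2p(x,0)z}$. Therefore
  $v=4\int_0^\infty z(1-F)\dd z\leq1/(2p(x,0)^2)$, and the first bound
  follows.

  By \eqref{eq:chi}, the density of $\eta_1^+$ at $y$, multiplied by
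  $\e^{y/c}$, is nondecreasing in $y$. This property passes to $p(x,\cdot)$ by
  convolution, and it implies $1-F\geq cp$. Hence
  $\sigma\geq c\,\varphi(u)/(1-\Phi(u))\geq cu$.

  Lastly, Lemma~\ref{le:upper} gives
  $\partial_z\sqrt{\bar w}=c/\sqrt{\bar w}\leq c/\sigma=c\,\partial_zu$ for
  $z>0$. Integrating from $0$, we get
  $\sqrt{\bar w}\leq\sqrt{v+c^2}+cu\leq\sqrt{v+c^2}+\sigma$.
\end{proof}

Since $c^2\leq3v/\pi^2$, Lemma~\ref{le:lower} yields
$\bar w\leq(1+\sqrt{\pi+3/\pi})^2\sigma^2\leq10\,\sigma^2$. This completes the
proof of Theorem~\ref{th:main}.

\section{Proof of Theorem~\ref{th:opt}}
\label{se:opt}

For $k\in\dR^2$ let $f_k:=\exp(\frac12\langle k,x\rangle-\frac14|k|^2)$, so
that $\int f_k^2\dd\gamma=1$.

\begin{proof}[Proof of (1)]
  Write the matrix of a horizontally optimal energy $\cE$ in blocks,
  \[
  G=\begin{pmatrix}G_0&b\\b^\top&G_{33}\end{pmatrix}.
  \]
  The deficit $2\cE(f)-\Ent_\gamma(f^2)$ is nonnegative on $\cA$ and vanishes
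  at every $f_k$. Its derivative at $f_k$ in the direction $\psi/f_k$, for
  $\psi\in C_c^\infty(\dH)$, is therefore zero:
  \[
  \int\bigl(2\langle k,G_0\nabla_x\psi+b\,\partial_z\psi\rangle
  -\psi\langle G_0k,k\rangle\bigr)\dd\gamma
  =\int\psi\bigl(2\langle k,x\rangle-|k|^2\bigr)\dd\gamma.
  \]
  Both sides are polynomials in $k$. The quadratic terms give
  $G_0=\mathrm{Id}$. The linear terms then give \eqref{eq:ibp}, so $b=a$ by
  Lemma~\ref{le:drift}. Thus $\cE=\cE_w$ with $w=G_{33}-|a|^2$, and $w\geq0$
  because $G\geq0$.

  The function $f=\exp(\frac12(\langle k,x\rangle+\ell u))$ gives equality in
  \eqref{eq:main}, so $\cE_w(f)\geq\cE_{\sigma^2}(f)$. As
  $\partial_zf=\ell f/(2\sigma)$, this is \eqref{eq:average} for $\ell\neq0$.
  The case $\ell=0$ follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of (2)]
  Let $M$ be the matrix field of $\cE_{\sigma^2}-\cE$. For $\xi\in\dR^3$ and a
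  test function $\psi$, add the values of this form at
  $\psi\cos(n\langle\xi,\cdot\rangle)$ and
  $\psi\sin(n\langle\xi,\cdot\rangle)$, divide by $n^2$ and let $n\to\infty$.
  We find $\int\psi^2\langle M\xi,\xi\rangle\dd\gamma\geq0$, so $M\geq0$
  almost everywhere. If $f$ gives equality in \eqref{eq:main}, admissibility
  of $\cE$ forces $\int\langle M\nabla f,\nabla f\rangle\dd\gamma=0$, hence
  $M\nabla f=0$. The gradients of $\e^{x_1}$, $\e^{x_2}$ and $\e^u$ span
  $\dR^3$ at every point, so $M=0$.
\end{proof}

\begin{proof}[Proof of (3)]
  The variables $\Theta_1$ and $\Theta_2$ are orthonormal and centered, and
  they give equality in the Gaussian Poincaré inequality. They therefore lie
  in the first chaos. After an orthogonal change of variables they are the
  first two Gaussian coordinates $x$. Call $\omega$ the other coordinates.
  Then
  \[
  |D(f\circ\Theta)|^2=|\nabla_xf(\Theta)+\partial_zf(\Theta)D_x\Theta_3|^2
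  +(\partial_zf(\Theta))^2|D_\omega\Theta_3|^2.
  \]
  By Jensen's inequality it is enough to show that
  \[
  \Esp(D_x\Theta_3\mid\Theta)=a(\Theta)\qquad\text{and}\qquad
  \mu(\Theta):=\Esp\bigl(|D_\omega\Theta_3|\bigm|\Theta\bigr)\geq\sigma(\Theta).
  \]
  The first claim follows from Gaussian integration by parts in $x$ and
  Lemma~\ref{le:drift}.

  For almost every $x$, the variable $\Theta_3(x,\cdot)$ is in $\dD^{1,2}$ and
  has density $p(x,\cdot)$. Let $\chi_\varepsilon$ be equal to $1$ on
  $(-\infty,z]$, to $0$ on $[z+\varepsilon,\infty)$, and affine in between.
  Bobkov's inequality for $g=\chi_\varepsilon(\Theta_3(x,\cdot))$ implies
  \[
  \cI(\Esp g)\leq\Esp\cI(g)+\frac1\varepsilon\int_z^{z+\varepsilon}\mu(x,s)p(x,s)\dd s.
  \]
  As $\varepsilon\to0$ we have $\Esp g\to F(x,z)$ and $\Esp\cI(g)\to0$. At
  Lebesgue points we obtain $\sigma p=\cI(F)\leq\mu p$, which is the second
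  claim.
\end{proof}

\section{Proof of Corollary~\ref{co:}}
\label{se:co}

The positive statements follow from Theorem~\ref{th:main} and from
$\frac1{12}+\frac1{4\pi^2}<\frac19$. For the negative ones we move the mass of
$\gamma$ to infinity. Let $\gamma_k:=f_k^2\gamma$. Under $\gamma_k$, the
variable $x$ is a standard Gaussian vector shifted by $k$, and the conditional
law of $z$ is unchanged. Write $\widetilde\nabla:=\nabla_x+a\,\partial_z$.

\begin{lemma}[Shifted Poincaré inequality]\label{le:shift}
  Let $w\in L^2(\gamma)$, of any sign, be such that
  $\Ent_\gamma(f^2)\leq2\,\cE_w(f)$ on $\cA$. Then for all $k\in\dR^2$ and
  $g\in\cA$,
  \[
  \Var_{\gamma_k}(g)\leq\int\bigl(|\widetilde\nabla g|^2+w(\partial_zg)^2\bigr)\dd\gamma_k.
  \]
\end{lemma}

\begin{proof}
  For $f=f_kh$ with $h\in\cA$ we have
  \begin{align*}
    \Ent_\gamma(f^2)&=\Ent_{\gamma_k}(h^2)
    +\int f^2\bigl(\langle k,x\rangle-\tfrac12|k|^2\bigr)\dd\gamma,\\
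    2|\widetilde\nabla f|^2&=2f_k^2|\widetilde\nabla h|^2
    +\langle k,\widetilde\nabla(f^2)\rangle-\tfrac12|k|^2f^2.
  \end{align*}
  By \eqref{eq:ibp} the additional terms have the same integral. Hence
  $\Ent_{\gamma_k}(h^2)\leq2\int(|\widetilde\nabla h|^2+w(\partial_zh)^2)\dd\gamma_k$.
  Take $h=1+\varepsilon g$ with $g\in C_c^\infty(\dH)$, let $\varepsilon\to0$,
  and extend to $g\in\cA$ by cut-off.
\end{proof}

We apply the lemma to $g:=z/\sqrt{v(x)}$, for which $\Var_{\gamma_k}(g)=1$.
Differentiating $v=\Esp_xZ^2$ gives $\Esp_x(Z\alpha)=\frac12\nabla v$.
Consequently
\begin{equation}\label{eq:test}
  \Esp_x|\nabla_xg+\alpha\,\partial_zg|^2
  =\frac1v\Esp_x\Bigl|\alpha-\frac{Z\nabla v}{2v}\Bigr|^2
  =\frac{\tr K'-\rho}{v},\qquad\rho:=\frac{|\nabla v|^2}{4v},
\end{equation}
while $\Esp_x(\Gamma(\partial_zg)^2)=1+\tr K/v$. The function
$\rho=|x|^2/(144v)$ is bounded and tends to $\frac1{12}$ at infinity.

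\subsubsection*{The bound on $\kappa$}
If the inequality in (1) holds, Lemma~\ref{le:shift} with $w=w_{\br}-\kappa$
gives
\[
0\leq\int\bigl(\tr(K+K')-\rho(x)-\kappa\bigr)\frac{v(k)}{v(x)}\dd\gamma_k.
\]
Write $x=k+y$ with $y$ standard Gaussian, and let $|k|\to\infty$. The ratio
$v(k)/v(k+y)$ tends to $1$ and is bounded by a multiple of $1+|y|^2$. We obtain
$\kappa\leq\frac14-\frac1{12}=\frac16$.

\subsubsection*{The bound on $\kappa_1$}
Suppose that $\cE_w$ is admissible for $w=\kappa_0+\kappa_1|x|^2+\kappa_2|z|$.
By Jensen's inequality and \eqref{eq:test},
$\Esp_x|\widetilde\nabla g|^2\leq1/(6v)$. Also $\Esp_x|Z|\leq\sqrt v$. So
Lemma~\ref{le:shift} gives
\[
1\leq\int\frac{\frac16+\kappa_0+\kappa_1|x|^2+\kappa_2\sqrt v}{v}\dd\gamma_k.
\]
The right hand side tends to $12\kappa_1$ as $|k|\to\infty$.

\subsubsection*{The bound on $\kappa_2$}
By \eqref{eq:average} with $k=0$, the mean of $(w/\sigma^2)\circ T$ under the
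standard Gaussian measure shifted by $(0,0,\ell)$ is at least $1$. This
function is bounded, by \eqref{eq:size}. When $u\to+\infty$ with $x$ fixed,
Lemma~\ref{le:lower} shows that $\sigma\to\infty$ and that
$2c|z|\leq(\sqrt{v+c^2}+\sigma)^2$. Hence
$\limsup w/\sigma^2\leq\kappa_2/(2c)=\pi\kappa_2$. Letting $\ell\to+\infty$
and using Fatou's lemma, we get $\pi\kappa_2\geq1$. \qed

\section{Extension to Carnot groups of step two}
\label{se:carnot}

Let $\xi\mapsto J_\xi$ be an injective linear map from $\dR^m$ to the
skew-symmetric $d\times d$ matrices. It defines a Carnot group of step two on
$\dR^d\times\dR^m$, in which the second component $z''$ of
$(x,z)\cdot(x',z')$ is given by
$\langle\xi,z''\rangle=\langle\xi,z+z'\rangle+\frac12\langle J_\xi x,x'\rangle$.
Every Carnot group of step two is of this form. We write $\|\cdot\|$ and
$\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms.

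\subsection*{One vertical direction}
If $m=1$ there is a single matrix $J\neq0$. The objects $\gamma$, $F$, $u$,
$a$, $\sigma$ and $\cE_{\br}$ are defined as in Section~\ref{se:intro}, with
$B$ a Brownian motion in $\dR^d$.

\begin{theorem}[Optimal inequality]\label{th:corank}
  For $m=1$, any $d\geq2$ and any $\beta\geq0$, Theorems~\ref{th:main}
  and~\ref{th:opt} hold with $d$ horizontal coordinates in place of two, with
  $\frac18\|J\|_{\HS}^2-\frac1{\pi^2}\|J\|^2$ in place of
  $\frac14-\frac1{\pi^2}$, and with
  \[
  \bar w=\beta^2+\frac{\|J\|_{\HS}^2}{24}+\frac{|Jx|^2}{12}
  +\frac{\|J\|^2}{4\pi^2}+\frac{\|J\|\,|z|}{\pi}.
  \]
\end{theorem}

\begin{proof}
  Split $\dR^d$ orthogonally into $\ker J$ and planes on which $J$ is a
  positive multiple $s$ of a quarter turn. The conditional characteristic
  function of the area is the product of Lévy's functions over these planes,
  so $F$ is again smooth. Formulas \eqref{eq:Z}--\eqref{eq:cond2} and
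  Lemmas~\ref{le:drift}--\ref{le:iso} are unchanged, with now
  \[
  c=\frac{\|J\|}{2\pi},\quad\tr K=\frac{\|J\|_{\HS}^2}{24},\quad
  \tr K'=\frac{\|J\|_{\HS}^2}{12},\quad v=\beta^2+\tr K+\frac{|Jx|^2}{12}.
  \]
  The largest eigenvalue of $K+K'$ is $\|J\|^2/\pi^2$. In \eqref{eq:eta} there
  is one pair $\eta^\pm$ for each $j$ and each plane, with $sc_j\leq c$ in
  place of $c_j$. The two arguments which single out $j=1$, namely
  $\Esp_xS^{-1}<\infty$ and $1-F\geq cp$, are applied to a plane with
  $s=\|J\|$. We still have $c^2\leq3v/\pi^2$, because
  $\|J\|_{\HS}^2\geq2\|J\|^2$. Nothing else in Sections~\ref{se:main}
  and~\ref{se:opt} depends on $d$ or $J$.
\end{proof}

\subsection*{Several vertical directions}
Let $m$ be arbitrary. Define $Z$ by
$\langle\xi,Z\rangle=\frac12\int_0^1\langle J_\xi B_t,\mathrm{d}B_t\rangle$,
let $\gamma$ be the law of $H=(B_1,Z)$, and define $\cA$ as before. In this
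normalization, the counterpart of the energy in \cite[Theorem~6.1]{BCH} is
\[
\cE_{\br}(f):=\Esp\int_0^1\bigl|\nabla_xf(H)+J_{\nabla_zf(H)}(B_t-\tfrac12B_1)\bigr|^2\dd t.
\]
Arrange the numbers $s_i(J_\xi)^2/(\pi^2(2n-1)^2)$, for $1\leq i\leq d$ and
$n\geq1$, in nonincreasing order, where the $s_i$ are the singular values. Let
$\kappa(\xi)$ be the sum of all of them except the first $m$. Then
\[
\kappa(\xi)>0\ \text{ for }\xi\neq0,\qquad\text{and}\qquad
\kappa(\xi)\geq\frac18\|J_\xi\|_{\HS}^2-\frac m{\pi^2}\|J_\xi\|^2.
\]

\begin{theorem}[Improved bridge inequality]\label{th:carnot}
  On every Carnot group of step two, for all $f\in\cA$,
  \begin{equation}\label{eq:carnot}
    \Ent_\gamma(f^2)\leq2\,\cE_{\br}(f)-2\int\kappa(\nabla_zf)\dd\gamma.
  \end{equation}
  If \eqref{eq:carnot} holds with $\kappa$ replaced by a continuous function
  $\kappa'$ such that $\kappa'(t\xi)=t^2\kappa'(\xi)$ for $t\in\dR$, then
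  $\kappa'(\xi)\leq\frac18\|J_\xi\|_{\HS}^2-\frac1{12}\|J_\xi\|^2$.
\end{theorem}

For example, on the Heisenberg group of dimension $2n+1$ the largest constant
that can be subtracted from $w_{\br}$ lies between $\frac n4-\frac1{\pi^2}$
and $\frac n4-\frac1{12}$. By comparison, the mean of $w_{\br}$ is at most
$\Esp\int_0^1|\theta_t|^2\dd t=\frac n2$.

\begin{proof}
  By cut-off we may assume that $f$ has compact support. We regard $h:=f(H)$
  as a function of the Gaussian variables $\omega:=(B_1,V)$ and $U$. Formulas
  \eqref{eq:Z} and \eqref{eq:theta} hold for each $J_\xi$, with $\beta=0$.
  With $\xi:=\nabla_zf(H)$ they give $D_Uh=(c_jJ_\xi\tV_j)_j$ and
  \[
  D_\omega h=(\nabla_xf(H),0)+L_\xi U,\qquad
  L_\xi U:=\Bigl(\sqrt2\,J_\xi\sum_jc_jU_j,\ (-c_jJ_\xi U_j)_j\Bigr).
  \]
  By Parseval's identity, $\Esp|Dh|^2=\cE_{\br}(f)$.

  Put $M:=\Esp(h^2\mid\omega)$ and $Q:=\Esp(D_\omega h\mid\omega,Z)$. Since
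  $h$ is a function of $(\omega,Z)$, we have $D_\omega M=2\Esp(hQ\mid\omega)$,
  and so $|D_\omega M|^2\leq4M\Esp(|Q|^2\mid\omega)$. Apply Gross's inequality
  to $h$ in the variable $U$, and to $\sqrt{M+\varepsilon}$ in the variable
  $\omega$, and let $\varepsilon\to0$. We get
  \begin{align*}
    \Ent(h^2)=\Esp\Ent(h^2\mid\omega)+\Ent(M)
    &\leq2\Esp|D_Uh|^2+2\Esp|Q|^2\\
    &=2\,\cE_{\br}(f)-2\Esp|D_\omega h-Q|^2.
  \end{align*}
  Given $\omega$, the vector $Z$ consists of $m$ linear forms in $U$. Given
  $(\omega,Z)$, the vector $\xi$ is therefore fixed and $U$ is Gaussian with
  covariance $\mathrm{Id}-\Pi$, where $\Pi$ is an orthogonal projection of
  rank at most $m$. Thus
  \[
  \Esp\bigl(|D_\omega h-Q|^2\bigm|\omega,Z\bigr)
  =\tr(L_\xi^*L_\xi)-\tr(L_\xi^*L_\xi\Pi).
  \]
  The last trace is at most the sum of the $m$ largest eigenvalues of
  $L_\xi^*L_\xi$. The quadratic form $|L_\xi U|^2$ is $K+K'$ for the matrix
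  $J_\xi$. By Lemma~\ref{le:spec}, the difference of the traces is at least
  $\kappa(\xi)$. This proves \eqref{eq:carnot}.

  For the converse, fix $\xi\neq0$ and restrict the inequality to functions of
  $(x,\langle\xi,z\rangle)$. We obtain the inequality of
  Corollary~\ref{co:}(1) on the group with $m=1$ and $J=J_\xi$, with constant
  $\kappa'(\xi)$. Lemma~\ref{le:shift} and \eqref{eq:test} hold there with the
  same proofs, and $\rho=|J^\top Jx|^2/(144v)$ is bounded. Let $k\to\infty$
  along an eigenvector for the largest eigenvalue of $J^\top J$. Then
  $\rho(k+y)\to\|J\|^2/12$ and $v(k)/v(k+y)\to1$, with the same domination as
  in Section~\ref{se:co}. Hence
  $\kappa'(\xi)\leq\tr(K+K')-\frac1{12}\|J\|^2$, as claimed.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBBC} D.~Bakry, F.~Baudoin, M.~Bonnefont and D.~Chafaï, \emph{On
    gradient bounds for the heat kernel on the Heisenberg group}, J. Funct.
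  Anal. \textbf{255} (2008), 1905--1938.

\bibitem{BG} F.~Baudoin and N.~Garofalo, \emph{Curvature-dimension
    inequalities and Ricci lower bounds for sub-Riemannian manifolds with
    transverse symmetries}, J. Eur. Math. Soc. \textbf{19} (2017), 151--219.

\bibitem{Bob} S.~G. Bobkov, \emph{An isoperimetric inequality on the discrete
    cube, and an elementary proof of the isoperimetric inequality in Gauss
    space}, Ann. Probab. \textbf{25} (1997), 206--214.

\bibitem{BCH} M.~Bonnefont, D.~Chafaï and R.~Herry, \emph{On logarithmic
    Sobolev inequalities for the heat kernel on the Heisenberg group}, Ann.
  Fac. Sci. Toulouse Math. (6) \textbf{29} (2020), 335--355; arXiv:1607.02741.

\bibitem{Car} E.~A. Carlen, \emph{Superadditivity of Fisher's information and
    logarithmic Sobolev inequalities}, J. Funct. Anal. \textbf{101} (1991),
  194--211.

\bibitem{Efr} B.~Efron, \emph{Increasing properties of Pólya frequency
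    functions}, Ann. Math. Statist. \textbf{36} (1965), 272--279.

\bibitem{Ehr} A.~Ehrhard, \emph{Inégalités isopérimétriques et intégrales de
    Dirichlet gaussiennes}, Ann. Sci. École Norm. Sup. (4) \textbf{17} (1984),
  317--332.

\bibitem{Eld} N.~Eldredge, \emph{Gradient estimates for the subelliptic heat
    kernel on H-type groups}, J. Funct. Anal. \textbf{258} (2010), 504--533.

\bibitem{GJ} I.~Gasteratos and A.~Jacquier, \emph{Transportation-cost
    inequalities for non-linear Gaussian functionals}, arXiv:2310.05750.

\bibitem{GL} M.~Gordina and L.~Luo, \emph{Logarithmic Sobolev inequalities on
    non-isotropic Heisenberg groups}, arXiv:2105.03163.

\bibitem{Gross75} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J.
  Math. \textbf{97} (1975), 1061--1083.

\bibitem{Gross92} L.~Gross, \emph{Logarithmic Sobolev inequalities on Lie
    groups}, Illinois J. Math. \textbf{36} (1992), 447--490.

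\bibitem{KPW} P.~E. Kloeden, E.~Platen and I.~W. Wright, \emph{The
    approximation of multiple stochastic integrals}, Stochastic Anal. Appl.
  \textbf{10} (1992), 431--441.

\bibitem{Kno} H.~Knothe, \emph{Contributions to the theory of convex bodies},
  Michigan Math. J. \textbf{4} (1957), 39--52.

\bibitem{Levy} P.~Lévy, \emph{Wiener's random function, and other Laplacian
    random functions}, Proc. Second Berkeley Symposium on Mathematical
  Statistics and Probability, 1951, 171--187.

\bibitem{Li} H.-Q. Li, \emph{Estimation optimale du gradient du semi-groupe de
    la chaleur sur le groupe de Heisenberg}, J. Funct. Anal. \textbf{236}
  (2006), 369--394.

\bibitem{MZ} S.-C. Mao and Y.~Zhang, \emph{On gradient estimates of the heat
    semigroups on step-two Carnot groups}, arXiv:2405.08605.

\bibitem{OT} S.~Ohta and A.~Takatsu, \emph{Equality in the logarithmic Sobolev
    inequality}, Manuscripta Math. \textbf{162} (2020), 271--282.

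\bibitem{Ros} M.~Rosenblatt, \emph{Remarks on a multivariate transformation},
  Ann. Math. Statist. \textbf{23} (1952), 470--472.

\bibitem{Ust} A.~S. Üstünel, \emph{Malliavin calculus for degenerate
    diffusions}, arXiv:2012.07316.

\end{thebibliography}

\end{document}
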